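# Stably García Multifunctions and the Critical Growth of Copositive Perturbations in the MCP

Claude

*Autonomous unpublished manuscript*

Let $K\subseteq\mathbb R^n$ be a pointed closed convex cone, $F:K\rightrightarrows\mathbb R^n$ an upper semicontinuous multifunction with nonempty compact convex values, and $q\in\mathbb R^n$. The multivalued complementarity problem (MCP) asks for

$$\bar x\in K,\ \bar y\in F(\bar x):\quad \bar y+q\in K^*,\ \langle \bar y+q,\bar x\rangle=0.$$

Flores-Bazán gave conditions, on the orthant, under which the solution set remains nonempty and compact when certain copositive multifunctions are added to $F$. We determine how fast such perturbations may grow. For every $F$ with a stable form of García's property, which his hypotheses imply, we obtain a necessary and sufficient condition on the growth rate. A weaker condition guarantees solvability alone; it is also necessary when $F$ is single-valued and definable in an o-minimal structure.

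Consequently, in the interior case of his theorem on $\mathbf T$-mappings, zero-subhomogeneous perturbations can be replaced by all copositive perturbations up to some unbounded rate. That rate may be arbitrarily slow. If $F$ is also polyhedral, growth $o(|x|^{1/2})$ is always allowed, while $O(|x|^{1/2})$ can destroy solvability. For polyhedral stably García multifunctions on the orthant, the only critical rates are $1$, $|x|^{1/2}$, $|x|$ and $+\infty$.

*Keywords:* Complementarity problem, copositive perturbation, García multifunction, polyhedral multifunction, asymptotic analysis

*Mathematics Subject Classification:* 90C33, 49J53

## 1. Introduction, notation and basic definitions

For a cone $K$, a multifunction $F:K\rightrightarrows\mathbb R^n$ and $q\in\mathbb R^n$, let $\mathcal S(q,F)$ be the set of points $\bar x$ solving

$$\bar x\in K,\ \bar y\in F(\bar x):\quad \bar y+q\in K^*,\ \langle \bar y+q,\bar x\rangle=0. \tag{1}$$

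Gowda and Pang [9] proved existence for copositive $F$ by comparing (1) with a homogeneous problem at infinity. Flores-Bazán and López [6] and López [16] treated larger classes of mappings. Flores-Bazán [5] unified results of [6, 9] by means of an asymptotic multifunction $F_c^\infty$, defined through a re-scaling function $c$.

The main theorems of [5] assume $K=\mathbb R^n_+$ and that $F_c^\infty$ has García's property [7]. For $q$ interior to $[\mathcal S(0,F_c^\infty)]^*$ and $G$ copositive, they show that $\mathcal S(q,F+G)$ is nonempty and compact in two situations:

- $F$ is a $\mathbf T$-mapping and $G$ is zero-subhomogeneous, hence bounded [5, Theorem 4.5];
- $F$ is a $\tilde{\mathbf T}$-mapping and $G$ grows more slowly than $c$ [5, Theorem 4.7].

The first theorem also covers boundary points $q$ when $G$ is zero or strictly copositive.

Later work deals with linear maps on symmetric cones [15], polynomial maps [8, 11], weakly homogeneous maps [10, 17] and asymptotic comparison conditions [19]. As far as we know, none of it identifies the growth at which copositive perturbations begin to destroy solvability.

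The purpose of this paper is to identify that growth, on any pointed closed convex cone. We work with *stably García* multifunctions. This class involves no re-scaling function and no growth bound. It contains the mappings of both theorems above, all semimonotone mappings, and all García matrices. To $F$ and $q$ we attach two functions $\beta_q\le\omega_q$. Our main result, Theorem 4.1, says the following for $F$ in this class.

- The solution set is nonempty and compact under all copositive perturbations of order $O(g)$ if and only if $\beta_q/g\to+\infty$.
- It is nonempty under all of them if $\limsup\omega_q/g=+\infty$. The converse holds when $F$ is single-valued and definable, for instance semialgebraic.

Theorems 4.2 and 4.4 then contain and strengthen the two theorems of [5]. We do not address mappings outside the stably García class, or non-conic feasible sets, for which see [8, 10, 17].

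Section 2 introduces the classes of mappings and the functions $\beta_q,\omega_q$. Section 3 gives a lower bound for any copositive perturbation that destroys solvability, and a matching construction. The existence theorems are in Section 4. Section 5 classifies the critical rates of polyhedral mappings on the orthant. It also shows that, for García matrices, the $\mathbf T$-property is necessary for compactness under bounded perturbations. Section 6 contains examples on sharpness.

For $A\subseteq\mathbb R^n$ we write

$$A^*\doteq\{y:\langle y,a\rangle\ge0\ \ \forall a\in A\},\qquad A^\#\doteq\{y:\langle y,a\rangle>0\ \ \forall a\in A\setminus\{0\}\}.$$

Throughout, $K\ne\{0\}$ is a pointed closed convex cone and $d\in\operatorname{int}K^*$ is fixed. Put

$$\sigma(x)\doteq\langle d,x\rangle,\qquad \Delta\doteq\{x\in K:\sigma(x)=1\},\qquad \kappa\doteq\max_{u\in\Delta}|u|.$$

We call $\sigma(x)$ the *level* of $x$, or of a pair $(x,y)$. The *residual* of $(x,y)\in K\times\mathbb R^n$ is

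$$\rho(x,y)\doteq\operatorname{dist}(y,K_x^*),\qquad\text{where } K_x^*\doteq\{w\in K^*:\langle w,x\rangle=0\}.$$

For a sequence $(x^k,y^k)$ we always abbreviate $t_k=\sigma(x^k)$, $u^k=x^k/t_k$ and $\rho_k=\rho(x^k,y^k)$.

Let $\mathcal X$ be the family of *cusco* multifunctions $K\rightrightarrows\mathbb R^n$, that is, upper semicontinuous ones with nonempty compact convex values. They have closed graphs and are bounded on bounded sets, so their solution sets are closed. A multifunction $F$ is called:

- *copositive* if $\langle y,x\rangle\ge0$ for all $(x,y)\in\operatorname{gph}F$;
- *semimonotone* if $\mathcal S(p,F)\subseteq\{0\}$ for all $p\in\operatorname{int}K^*$;
- *García*, written $F\in\mathbf G(d)$, if $\mathcal S(\tau d,F)\subseteq\{0\}$ for all $\tau>0$;
- *zero-subhomogeneous* if $F(\lambda x)\subseteq F(x)$ for all $\lambda>0$, $x\in K$;
- *polyhedral* if its graph is a finite union of convex polyhedra;
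- *definable* if its graph is definable in an o-minimal structure on the real field [3]. Semialgebraic mappings are definable, and so are mappings such as $\ln(|x|+1)Mx$, by [20].

A *gauge* is a continuous function $g:\mathbb R_+\to[1,+\infty[$. For $G\in\mathcal X$ put

$$\|G\|_t\doteq\max\{|r|: r\in G(x),\ \sigma(x)=t\}.$$

The notations $G=O(g)$ and $G=o(g)$ refer to the behavior of $\|G\|_t$ as $t\to+\infty$. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. Finally, $s^\pm=\max\{\pm s,0\}$.

## 2. Stably García multifunctions and related properties

**Definition 2.1.** A multifunction $F\in\mathcal X$ is *stably García*, written $F\in\mathbf G_s(d)$, if there is $L>0$ such that

$$\mathcal S(\tau d+p,F)\subseteq\{0\}\qquad\text{whenever } p\in\mathbb R^n,\ \tau\ge L(1+|p|). \tag{2}$$

**Proposition 2.2.** *The class $\mathbf G_s(d)$ contains every semimonotone $F\in\mathcal X$, and hence every copositive one. If $K=\mathbb R^n_+$, it contains every matrix $M\in\mathbf G(d)$.*

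**Proof.** For the first assertion, note that $\tau d+p\in\operatorname{int}K^*$ when $\tau>\kappa|p|$.

For the second, given $\emptyset\ne\alpha\subseteq\{1,\dots,n\}$, consider the closed polyhedral cone

$$C_\alpha=\{w-Mx: x,w\ge0,\ \operatorname{supp}x\subseteq\alpha,\ w_\alpha=0\}.$$

A representation $d=w-Mx$ of this form would give $x\in\mathcal S(d,M)$. Then $x=0$ and $w=d$, contradicting $w_\alpha=0$. So some ball around $d$ misses all the $C_\alpha$. On the other hand, $0\ne x\in\mathcal S(\tau d+p,M)$ implies $d+p/\tau\in C_{\operatorname{supp}x}$. This proves (2). $\square$

We next define the functions that measure the admissible growth. For $F\in\mathcal X$ and $q\in\mathbb R^n$, let

$$N_q\doteq\{(t,u)\in\mathbb R_+\times\Delta:\ \langle y+q,u\rangle<0\text{ for some }y\in F(tu)\}.$$

Let $\Omega_q$ consist of the points $tu$ such that $t>0$ and $(t,u)$ lies in a connected component of $N_q$ that meets $\{0\}\times\Delta$. Thus $\Omega_q$ is the part attached to the origin of the region where $F+q$ fails to be copositive. Set

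$$Z_\beta\doteq\{(x,y)\in\operatorname{gph}F:\langle y+q,x\rangle\le0\},$$

$$Z_\omega\doteq\{(x,y)\in\operatorname{gph}F: x\in\Omega_q,\ \langle y+q,x\rangle<0\}.$$

**Definition 2.3.** For $t>0$, the *boundedness margin* and the *solvability margin* are

$$\beta_q(t)\doteq1+\inf\{\rho(x,y):(x,y)\in Z_\beta,\ \sigma(x)=t\},$$

$$\omega_q(t)\doteq1+\inf\{\rho(x,y):(x,y)\in Z_\omega,\ \sigma(x)=t\}.$$

With $\inf\emptyset=+\infty$, we have $1\le\beta_q\le\omega_q\le+\infty$.

To relate these notions to [5], fix $c:\ ]0,+\infty[\ \to\ ]0,+\infty[$ with $c(t)\to+\infty$. As in that paper, put

$$F_c^\infty(v)\doteq\Big\{w:\ \exists\,\lambda_k\uparrow+\infty,\ (x^k,y^k)\in\operatorname{gph}F,\ \frac{x^k}{\lambda_k}\to v,\ \frac{y^k}{c(\lambda_k)}\to w\Big\},$$

and write $\mathcal S_\infty\doteq\mathcal S(0,F_c^\infty)$.

The classes $\mathbf T$ and $\tilde{\mathbf T}$ are defined for $K=\mathbb R^n_+$ and $F\in\mathcal X$ with $F=O(c)$. Consider all index sets $\alpha$ and all $v\in\Delta$ supported in $\alpha$ for which some $w\in F_c^\infty(v)$ satisfies $w\ge0$, $w_\alpha=0$. Then $F\in\mathbf T$ (respectively $F\in\tilde{\mathbf T}$) if, for all such $\alpha,v$ and all $(x,y)\in\operatorname{gph}F$ with $x\neq0$ supported in $\alpha$,

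$$\langle y,v\rangle\ge0\qquad(\text{respectively }\langle y,x\rangle\ge0).$$

The asymptotic boundedness required in [5] implies $F=O(c)$, by compactness of $\Delta$. So these classes include those of [5].

**Definition 2.4.** A sequence $(x^k,y^k)\in\operatorname{gph}F$ is *critical* if $t_k\to+\infty$ and $\rho_k=o(c(t_k))$. On an arbitrary cone $K$, we say that $F\in\mathcal X$ is a *$\mathbf W$-mapping* if $F=O(c)$ and every critical sequence satisfies

$$\liminf_k\frac{\langle y^k,u^k\rangle}{1+\rho_k}\ge0. \tag{3}$$

Condition (3) is a weak, conic relative of the inequality $\langle Ax,x\rangle\ge-C|Ax|^2$ used by Brézis and Nirenberg [1] for equations at resonance. The next lemma is the limiting argument of [5, 6].

**Lemma 2.5.** *Let $F\in\mathcal X$ with $F=O(c)$. Every critical sequence has a subsequence along which $u^k\to v\in\mathcal S_\infty\cap\Delta$. If $K=\mathbb R^n_+$, it can be chosen so that the $x^k$ have a common support $\alpha\supseteq\operatorname{supp}v$, and*

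$$\langle y^k,v\rangle\ge0\ \text{ if }F\in\mathbf T,\qquad \langle y^k,u^k\rangle\ge0\ \text{ if }F\in\tilde{\mathbf T}.$$

**Proof.** Take $w^k\in K^*_{x^k}$ with $|y^k-w^k|=\rho_k$. Along a subsequence, $u^k\to v\in\Delta$, and $y^k/c(t_k)$ and $w^k/c(t_k)$ have a common limit $w$. Then $w\in F_c^\infty(v)\cap K_v^*$. On the orthant we may fix the support $\alpha$ of $x^k$. Then $w^k_\alpha=0$, so $w_\alpha=0$, and the definitions apply. $\square$

**Proposition 2.6.**

(a) *The class $\mathbf W$ contains $\mathbf T$, $\tilde{\mathbf T}$, and every copositive $F\in\mathcal X$ with $F=O(c)$.*

(b) *If $F\in\mathbf W$ and $F_c^\infty\in\mathbf G(d)$, then $F\in\mathbf G_s(d)$.*

(c) *If $F\in\mathbf W$ and $q\in\mathcal S_\infty^\#$, then $\beta_q(t)\to+\infty$. If moreover $F$ is copositive or belongs to $\tilde{\mathbf T}$, then $\liminf\beta_q(t)/c(t)>0$.*

**Proof.** (a): It suffices to verify (3) along some subsequence of each critical sequence. By Lemma 2.5, only $F\in\mathbf T$ needs an argument. In that case $u^k-v$ is supported in $\alpha$ and $|y^k_\alpha|\le\rho_k$. Hence

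$$\langle y^k,u^k\rangle\ge\langle y^k,u^k-v\rangle\ge-\rho_k|u^k-v|.$$

(b): Otherwise there are $p^k$, $\tau_k\ge k(1+|p^k|)$ and $(x^k,y^k)\in\operatorname{gph}F$ with $x^k\ne0$ and $y^k+\tau_kd+p^k\in K^*_{x^k}$. Then

$$\langle y^k,u^k\rangle=-(1+o(1))\tau_k,\qquad \rho_k\le(|d|+1)\tau_k. \tag{4}$$

In particular $|y^k|\to+\infty$, and so $t_k\to+\infty$. Pass to a subsequence with $u^k\to v$ and $y^k/c(t_k)\to w\in F_c^\infty(v)$. By (4), $\tau_k/c(t_k)$ converges to some $\tau\ge0$, and $w+\tau d\in K_v^*$. García's property forces $\tau=0$. The sequence is therefore critical, and (4) contradicts (3).

(c): If either assertion fails, there is a critical sequence in $Z_\beta$, with $\rho_k$ bounded in the first case. Pass to the subsequence of Lemma 2.5. In both cases $\liminf\langle y^k,u^k\rangle\ge0$, using (3) in the first. Since $\langle y^k+q,u^k\rangle\le0$, we obtain $\langle q,v\rangle\le0$, a contradiction. $\square$

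## 3. Asymptotic analysis and emptiness of solution sets

We use Browder's theorem [2] in the form due to Mas-Colell [18]: *if $X\subseteq\mathbb R^m$ is nonempty, compact and convex, and $\Phi:[0,R]\times X\rightrightarrows X$ is cusco, then $\{(t,z):z\in\Phi(t,z)\}$ contains a connected set meeting both $\{0\}\times X$ and $\{R\}\times X$.*

The continuation argument in the first lemma goes back to Eaves [4]. It is closely related to the exceptional families of [13].

**Lemma 3.1.** *Let $F\in\mathbf G_s(d)$ and $q\in\mathbb R^n$. There is $C>0$ such that the following hold for every copositive $G\in\mathcal X$.*

(a) *If $\mathcal S(q,F+G)$ contains a point of level $t>0$, then $\beta_q(t)\le C(1+\|G\|_t)$.*

(b) *If $\mathcal S(q,F+G)=\emptyset$, then for every $t>0$ there are $(x,y)\in Z_\omega$ of level $t$, $r\in G(x)$ and $\tau>0$ with*

$$y+r+q+\tau d\in K_x^*,\qquad \omega_q(t)\le1+\rho(x,y)\le C(1+\|G\|_t).$$

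**Proof.** (a): If $y+r+q\in K_x^*$ with $y\in F(x)$ and $r\in G(x)$, then $(x,y)\in Z_\beta$ and $\rho(x,y)\le|r+q|$.

(b): Fix $R>0$. On $[0,R]\times\Delta$ define

$$\hat G(t,u)=\{r\in G(tu):\langle r,u\rangle\ge0\}.$$

This set equals $G(tu)$ for $t>0$. Letting $t\downarrow0$ shows that it is also nonempty for $t=0$. Since $\hat G$ is bounded, with closed graph and convex values, it is cusco.

Choose a closed ball $Y$ containing all the sets $F(tu)+\hat G(t,u)+q$. Apply the theorem above on $X=\Delta\times Y$ to

$$\Phi(t,u,z)=\Big(\operatorname*{argmin}_{\Delta}\langle z,\cdot\rangle\Big)\times\big(F(tu)+\hat G(t,u)+q\big).$$

Let $\Sigma$ be the resulting connected set. On $\Sigma$, the continuous function $\tau=-\langle z,u\rangle$ satisfies $z+\tau d\in K_u^*$.

It never vanishes, for otherwise $tu$ would be a solution. It is positive where $t=0$, for otherwise $z\in K^*$ and $0$ would be a solution. Hence $\tau>0$ on $\Sigma$.

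Write $z=y+r+q$ with $y\in F(tu)$ and $r\in\hat G(t,u)$. Then $\langle y+q,u\rangle\le-\tau<0$. So $\Sigma$ projects onto a connected subset of $N_q$ that meets $\{0\}\times\Delta$.

At a point of $\Sigma$ with $t=R$, put $x=Ru$. Then $(x,y)\in Z_\omega$ and $0\ne x\in\mathcal S(\tau d+r+q,F)$. By (2), $\tau<L(1+|r+q|)$. Since $\rho(x,y)\le|\tau d+r+q|$, the estimate follows. $\square$

The second lemma goes in the opposite direction. It adapts Klee's construction [14] of a fixed-point-free map by a shift along a closed ray. Here the construction must also respect copositivity and a growth bound.

**Lemma 3.2.** *Let $F\in\mathbf G_s(d)$ be single-valued, $q\in\mathbb R^n$, and $g$ a gauge. Suppose there are $t_0>0$ and continuous maps $\xi:[t_0,+\infty[\ \to\Omega_q$ and $w:[t_0,+\infty[\ \to K^*$ such that*

$$\sigma(\xi(t))=t,\qquad \langle w(t),\xi(t)\rangle=0,\qquad |F(\xi(t))-w(t)|=O(g(t)).$$

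*Then $\mathcal S(q,F+G)=\emptyset$ for some continuous copositive map $G=O(g)$.*

**Proof.** Put $f=F+q$.

*Step 1: joining the curve to the origin.* The set $N_q$ is relatively open in the convex set $\mathbb R_+\times\Delta$. Its section at $t=0$ is convex, and it is nonempty because $\Omega_q\neq\emptyset$. So exactly one component $U$ of $N_q$ meets $\{0\}\times\Delta$. This component is relatively open and path-connected.

Let $\bar u$ minimize $\langle f(0),\cdot\rangle$ on $\Delta$, and set

$$\tau_0=-\langle f(0),\bar u\rangle>0,\qquad b_0=f(0)+\tau_0d\in K^*_{\bar u}.$$

Choose $s_0\in\ ]0,t_0[$ with $[0,s_0]\times\{\bar u\}\subseteq U$. Join $(s_0,\bar u)$ to $(t_0,\xi(t_0)/t_0)$ by a path in $U$. Replacing its first coordinate $t$ by $\max\{t,\varepsilon\}$, with $\varepsilon$ small, we obtain a path in $\Omega_q$ from $s_0\bar u$ to $\xi(t_0)$.

This path contains a simple arc that meets the segment $[0,s_0\bar u]$ only at its first point $s_1\bar u$, and the curve $\xi$ only at its last point $\xi(t_1)$. Here $0<s_1<t_1$. Redefine $\xi$ on $[0,t_1]$ so that $\xi(s)=s\bar u$ on $[0,s_1]$ and $\xi$ runs through the arc on $[s_1,t_1]$.

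Now $\xi:\mathbb R_+\to K$ is continuous, injective and proper. It is thus a homeomorphism onto a closed set $\Gamma$, and $\langle f(x),x\rangle<0$ on $\Gamma\setminus\{0\}$. Let

$$R=\max_{s\le t_1}\sigma(\xi(s))\ge t_1.$$

*Step 2: auxiliary maps.* Take a continuous $\chi:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,R]$ and to $0$ on $[R+1,+\infty[$. Define a continuous map $\Xi:\mathbb R_+^2\to K$ by

$$\Xi(s,t)=\begin{cases}\xi(s),&t\le R,\\[2pt] \chi(t)\xi(s)+(1-\chi(t))\dfrac st\,\xi(t),&t\ge R.\end{cases}$$

Then $\Xi(0,t)=0$. For the rest of the proof, $t$ stands for $\sigma(x)$. We claim that

$$x=\Xi(s,t)\ \Longrightarrow\ x=\xi(s). \tag{5}$$

This is clear for $t\le R$. Let $t>R$. If $s\le t_1$, the level of $\Xi(s,t)$ is at most $R$, which is impossible. If $s>t_1$, that level is $s$. So $s=t$ and $x=\xi(s)$.

By Tietze's theorem there is a continuous $\lambda_0:K\to\mathbb R_+$ with $\lambda_0(\xi(s))=s+s_1/2$ for all $s\geq 0$. Choose $\delta\in\ ]0,R[$ such that $\lambda_0(x)<s_1$ when $t\le\delta$. Put

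$$b(t)=(1-t/\delta)^+\,b_0+\min\{1,(t-R-1)^+\}\,w(t)\in K^*,$$

where the second term is read as $0$ for $t\le R+1$. Then

$$\langle b(t),\Xi(s,t)\rangle=0\qquad\text{for }0\le s\le\lambda_0(x). \tag{6}$$

Indeed, $\Xi(s,t)=s\bar u$ if $t\le\delta$; $b(t)=0$ if $\delta\le t\le R+1$; and $\Xi(s,t)$ is a multiple of $\xi(t)$ if $t\ge R+1$.

*Step 3: a neighborhood of $\Gamma$.* Define

$$m(x)=\min\Big\{\frac{\tau_0}{2\kappa},\ \frac{\langle b(t)-f(x),x\rangle}{|x|}\Big\}\quad(x\ne0),\qquad m(0)=\frac{\tau_0}{2\kappa}.$$

Since $b(t)-f(x)\to\tau_0d$ as $x\to0$, the function $m$ is constant near $0$. It is therefore continuous on $K$, and it is positive on $\Gamma$.

By hypothesis and compactness, there is $C$ with $|b(t)-f(x)|<Cg(t)$ on $\Gamma$. Hence

$$V=\{x\in K: m(x)>0,\ |b(t)-f(x)|<Cg(t)\}$$

is a relatively open neighborhood of $\Gamma$. Take a continuous $\psi:K\to[0,1]$ equal to $1$ on $\Gamma$ and to $0$ off $V$. Set

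$$\zeta=\min\{1,2\psi\},\qquad\lambda=(2\psi-1)^+\lambda_0,\qquad J(x)=\Xi(\lambda(x),t).$$

The map $J:K\to K$ has no fixed point. Indeed, by (5) a fixed point would satisfy $x=\xi(s)$ with $s=\lambda(x)$, whereas $\lambda(\xi(s))=s+s_1/2$.

*Step 4: the perturbation.* With $\theta=\max\{\kappa C,\,L(1+|q|)\}$, define

$$H(x)=b(t)+m(x)\frac{x-J(x)}{|x-J(x)|},$$

$$G(x)=\zeta(x)\big(H(x)-f(x)\big)+(1-\zeta(x))\,\theta g(t)d.$$

On $V$ we have $\langle H(x)-f(x),x\rangle\ge0$ and $|H(x)-f(x)|\le Cg(t)+\tau_0/(2\kappa)$. Off $V$ we have $\zeta=0$. So $G$ is continuous, copositive and $O(g)$. Moreover,

$$f(x)+G(x)=\zeta(x)H(x)+(1-\zeta(x))\big(f(x)+\theta g(t)d\big).$$

Suppose that $x\in\mathcal S(q,F+G)$. Since $\zeta(0)=1$, there are three cases.

If $\zeta(x)=0$, then $0\ne x\in\mathcal S(\theta g(t)d+q,F)$. This contradicts (2).

If $0<\zeta(x)<1$, then $0\ne x\in V$ and $J(x)=0$. Hence $\langle H(x),x\rangle\ge m(x)|x|>0$, while

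$$\langle f(x)+\theta g(t)d,x\rangle\ge\langle b(t),x\rangle-Cg(t)|x|+\theta g(t)t\ge0.$$

This contradicts complementarity.

If $\zeta(x)=1$, then $x\in V$ and $H(x)\in K_x^*$. By (6),

$$0\le\langle H(x),J(x)-x\rangle=-\langle b(t),x\rangle-m(x)|x-J(x)|<0,$$

again a contradiction. $\square$

## 4. Admissible perturbations and existence theorems

**Theorem 4.1 (Critical growth).** *Let $F\in\mathbf G_s(d)$, $q\in\mathbb R^n$, and let $g$ be a gauge.*

(a) *The set $\mathcal S(q,F+G)$ is nonempty and compact for all copositive $G\in\mathcal X$ with $G=O(g)$ if and only if*

$$\lim_{t\to+\infty}\frac{\beta_q(t)}{g(t)}=+\infty. \tag{7}$$

(b) *The set $\mathcal S(q,F+G)$ is nonempty for all such $G$ if*

$$\limsup_{t\to+\infty}\frac{\omega_q(t)}{g(t)}=+\infty. \tag{8}$$

*If $F$ is single-valued and definable, then (8) is also necessary.*

*In both necessity statements it is enough to test single-valued continuous $G$.*

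**Proof.** Sufficiency in (a) and (b) follows from Lemma 3.1, since $\beta_q\le\omega_q$.

Suppose (7) fails. Then there are $(x^k,y^k)\in Z_\beta$ and $w^k\in K^*_{x^k}$, with positive levels strictly increasing to $+\infty$, such that $r^k=w^k-y^k-q$ satisfies

$$|r^k|=O(g(t_k)),\qquad\langle r^k,x^k\rangle\ge0.$$

Tietze's theorem gives a bounded continuous $E:K\to\mathbb R^n$ with $E(0)=0$ and $E(x^k)=r^k/g(t_k)$. Put $G(0)=0$ and, for $t=\sigma(x)>0$,

$$G(x)=g(t)\big(E(x)+\langle E(x),x/t\rangle^-\,d\big).$$

This map is continuous, copositive and $O(g)$, and $G(x^k)=r^k$. So $\mathcal S(q,F+G)$ contains every $x^k$ and is unbounded.

Now let $F$ be single-valued and definable, and suppose (8) fails, so that $\omega_q=O(g)$. We use three facts from [3, Chapters 3 and 6]:

- connected components of definable sets are definable;
- a definable family of nonempty sets has a definable selection;
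- a definable function of one real variable is continuous for all large arguments.

By the first fact, $\Omega_q$ and $\omega_q$ are definable. For large $t$, the sets

$$\{(x,w):x\in\Omega_q,\ \sigma(x)=t,\ w\in K_x^*,\ |F(x)-w|\le\omega_q(t)\}$$

are nonempty, because $\omega_q(t)$ exceeds the corresponding infimum by $1$. The other two facts give a selection $(\xi(t),w(t))$ that is continuous on some half-line. Lemma 3.2 completes the proof. $\square$

We now return to hypotheses expressed through $F_c^\infty$.

**Theorem 4.2.** *Let $F\in\mathbf W$, $F_c^\infty\in\mathbf G(d)$ and $q\in\mathcal S_\infty^\#$.*

(a) *There is a gauge $g$ with $g(t)\to+\infty$ such that $\mathcal S(q,F+G)$ is nonempty and compact for all copositive $G\in\mathcal X$ with $G=O(g)$. If the graph of $F$ is semialgebraic, one can take $g(t)=1+t^\varepsilon$ for some $\varepsilon>0$.*

(b) *If $F$ is copositive or belongs to $\tilde{\mathbf T}$, the same conclusion holds for all copositive $G\in\mathcal X$ with $G=o(c)$.*

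**Proof.** By Proposition 2.6, $F\in\mathbf G_s(d)$ and $\beta_q\to+\infty$. So (7) holds for a gauge tending to infinity slowly enough. In the semialgebraic case, $\min\{\beta_q(t),t\}$ is a semialgebraic function tending to infinity, and hence eventually exceeds some positive power $t^{2\varepsilon}$. Part (b) follows from Proposition 2.6(c) and Lemma 3.1. $\square$

For homogeneous mappings, neither the class $\mathbf W$ nor the set $\mathcal S_\infty^\#$ can be enlarged.

**Proposition 4.3.** *Let $F\in\mathcal X$ be positively homogeneous of degree $\gamma>0$, and let $c(t)=t^\gamma$. If $\mathcal S(q,F+G)$ is bounded for every bounded continuous copositive $G$, then $F\in\mathbf W$ and $q\in\mathcal S_\infty^\#$.*

**Proof.** Here $F_c^\infty=F$ and $F=O(c)$. The proof of necessity in Theorem 4.1(a) did not use (2), so $\beta_q\to+\infty$. A nonzero $v\in\mathcal S_\infty$ with $\langle q,v\rangle\le0$ would give $\beta_q\equiv1$. Thus $q\in\mathcal S_\infty^\#$.

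If $F\notin\mathbf W$, some critical sequence satisfies $\langle y^k,u^k\rangle\le-\varepsilon(1+\rho_k)$ with $\varepsilon>0$. In particular $\rho_k>0$. Put $A=1+\kappa|q|/\varepsilon$ and $s_k=(A/\rho_k)^{1/\gamma}$. The pairs $(s_kx^k,s_k^\gamma y^k)$ lie in $Z_\beta$ and have residual $A$. Their levels $s_kt_k$ tend to infinity, which contradicts $\beta_q\to+\infty$. $\square$

Unbounded perturbations are also possible when $q$ is a boundary point of $\mathcal S_\infty^*$, under an angle condition.

**Theorem 4.4.** *Let $K=\mathbb R^n_+$, $F\in\mathbf T$, $F_c^\infty\in\mathbf G(d)$ and $q\in\mathcal S_\infty^*$. Let $G\in\mathcal X$ satisfy $G=o(c)$ and, for some $\eta>0$,*

$$\langle r,x\rangle\ge\eta|r||x|\qquad\forall\,(x,r)\in\operatorname{gph}G. \tag{9}$$

*Then $\mathcal S(q,F+G)$ is nonempty. It is compact if, in addition, $0\notin G(x)$ for $x\ne0$.*

**Proof.** By Proposition 2.6, $F\in\mathbf G_s(d)$. Suppose the solution set is empty or unbounded. Then there are a critical sequence $(x^k,y^k)$ and $r^k\in G(x^k)$ with

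$$y^k+r^k+q+\tau_kd\in K^*_{x^k}.$$

In the first case they come from Lemma 3.1(b), and $\tau_k>0$. In the second case they come from solutions, and $\tau_k=0$.

Along the subsequence of Lemma 2.5, the displayed vector vanishes on $\alpha\supseteq\operatorname{supp}v$. Pairing it with $v$ gives

$$0\ge\tau_k+\langle r^k,v\rangle\ge\tau_k+|r^k|\big(\eta|u^k|-|u^k-v|\big).$$

For large $k$ this forces $\tau_k=0$ and $r^k=0$. Both assertions follow. $\square$

**Remark 4.5.** A zero-subhomogeneous $G\in\mathcal X$ satisfies $G(x)\subseteq G(x/\sigma(x))$ for $x\neq0$, so it is bounded. If it is strictly copositive, it satisfies (9) by compactness. Hence Theorem 4.2(a) contains part (a) of [5, Theorem 4.5], and Theorem 4.4 contains parts (b) and (c). The growth hypothesis on $G$ in [5, Theorem 4.7] implies $G=o(c)$, so that theorem is contained in Theorem 4.2(b).

## 5. Polyhedral mappings and a robustness property

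In this section $K=\mathbb R^n_+$. We use Hoffman's bound [12]: *the distance from a point to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation of the system at that point.*

**Theorem 5.1.** *Let $F\in\mathcal X$ be polyhedral, let $q\in\mathbb R^n$, and let $\mu$ be either $\beta_q$ or $\omega_q$. Exactly one of the following holds for large $t$:*

$$\mu(t)\asymp1,\qquad\mu(t)\asymp\sqrt t,\qquad\mu(t)\asymp t,\qquad\mu(t)=+\infty.$$

**Proof.** Let $Z$ be the corresponding set $Z_\beta$ or $Z_\omega$. For $z=(x,y)$ put $\varphi(z)=\langle y+q,x\rangle$. The definitions give the following property.

(P) A path in $\operatorname{gph}F$ that starts in $Z$ stays in $Z$ if $\varphi$ is negative along it, or if $\varphi$ never exceeds its initial value.

Below, constants depend only on $F$, $q$ and $d$.

*Step 1: decomposition.* Write $\operatorname{gph}F$ as a finite union of polyhedra. A *cell* is a pair $(P,\alpha)$, where $P\neq\emptyset$ is the intersection of one of these polyhedra with $\{(x,y):\operatorname{supp}x\subseteq\alpha\}$.

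Since $F$ has bounded values, the recession cone $P^\infty$ contains no vector $(0,w)$ with $w\ne0$. It follows that $F=O(t)$, and that

$$D=\{(v,w)\in P^\infty:w\ge0,\ w_\alpha=0\}$$

is a pointed cone generated by finitely many vectors $h_j=(v_j,w_j)$ with $v_j\in\Delta$, possibly none.

Put $\ell_j(z)=\langle y+q,v_j\rangle$. Each $w_j$ is orthogonal to all vectors supported in $\alpha$. So for $z=(x,y)\in P$ and $z'=z+\sum_j\lambda_jh_j$ with $\lambda_j\ge0$,

$$\varphi(z')=\varphi(z)+\sum_j\lambda_j\ell_j(z),\qquad\ell_j(z')=\ell_j(z),\qquad\rho(z')\le|y|. \tag{10}$$

Let $z=(x,y)\in\operatorname{gph}F$ have residual $\rho$. Choose a cell containing $z$ with $\alpha=\operatorname{supp}x$. Then $z$ belongs to the polyhedron

$$\{(x',y')\in P:\ y_i'\ge-\rho\ \ \forall i,\quad y_i'\le\rho\ \ \forall i\in\alpha\},$$

whose recession cone is $D$. Its vertices solve nonsingular linear systems with finitely many possible matrices and right-hand sides of size $O(1+\rho)$. Hence

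$$z=p+\sum_j\lambda_jh_j,\qquad p\in P,\quad|p|\le C(1+\rho),\quad\lambda_j\ge0. \tag{11}$$

*Step 2: the first gap.* Suppose that $\ell_j(z)\le0$ for some cell, some $j$ and some $z\in Z\cap P$. By (10) and (P), the ray $z+\mathbb R_+h_j$ lies in $Z$ and has bounded residual. So $\mu\asymp1$. From now on assume the opposite:

$$\ell_j>0\ \text{ on }Z\cap P,\quad\text{for every cell and every }j. \tag{12}$$

Decompose $z\in Z$ as in (11). Then $\ell_j(p)=\ell_j(z)>0$. By (10) and (P),

$$p\in Z,\qquad\varphi(p)\le-\lambda_j\ell_j(p)\quad\forall j.$$

Let $m_j=\max\{0,\inf_P\ell_j\}$ and $P_j=\{z'\in P:\ell_j(z')\le m_j\}$. This set is nonempty, because an affine function bounded below on a polyhedron attains its infimum.

By Hoffman's bound there is $p'\in P_j$ with $|p-p'|\le C\ell_j(p)$. The segment $[p,p']\subseteq P$ lies within distance $C(1+\rho)$ of the origin. As $\varphi$ is quadratic, on this segment we have

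$$\varphi\le\varphi(p)+C_1(1+\rho)\ell_j(p)\le-\big(\lambda_j-C_1(1+\rho)\big)\ell_j(p)$$

for a constant $C_1>0$.

Suppose that $\lambda_j\ge2C_1(1+\rho)$. Then $\varphi<0$ on the segment, so $p'\in Z$. By (12), $m_j>0$, and therefore $m_j=\min_P\ell_j$. We obtain

$$p'\in Z\cap P_j,\qquad|p'|\le C(1+\rho),\qquad\varphi(p')\le-\tfrac12m_j\lambda_j. \tag{13}$$

Since $|\varphi(p')|\le C(1+\rho)^2$, this gives $\lambda_j\le C(1+\rho)^2$. The same bound is trivial when $\lambda_j<2C_1(1+\rho)$. By (11), the level of $z$ is at most $C(1+\rho)^2$. Thus

$$\liminf_{t\to+\infty}\mu(t)/\sqrt t>0. \tag{14}$$

*Step 3: the second gap.* Suppose that $\liminf\mu(t)/t=0$. Take $z^k\in Z$ with $(1+\rho_k)/t_k\to0$ and decompose these points as in (11). Along a subsequence the cell is fixed, and $\lambda_j^k/(1+\rho_k)\to+\infty$ for a fixed $j$. By (13), $m_j>0$ and there are $p_k'\in Z\cap P_j$ with

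$$\varphi(p_k')/(1+|p_k'|)\to-\infty.$$

Write $p_k'=a_k+e_k$, with $a_k$ in a fixed bounded subset of $P_j$ and $e_k\in P_j^\infty$. For $Q(v,w)=\langle w,v\rangle$ we have

$$|\varphi(a_k+se_k)-s^2Q(e_k)|\le C_2\,s(1+|e_k|)\qquad\forall s\ge1.$$

Taking $s=1$ shows that $Q(e_k)/(1+|e_k|)\to-\infty$. Fix $k$ for which this quotient is at most $-C_2-1$. Then $\varphi(a_k+se_k)\le-s^2$ for all $s\ge1$.

By (P), this half-line lies in $Z\cap P_j$, where $\ell_j=m_j$. By (10) and (P) again,

$$z(s)=a_k+se_k+\frac{s^2}{2m_j}h_j\in Z,\qquad\rho(z(s))=O(s).$$

The level of $z(s)$ is continuous in $s$ and at least $s^2/(2m_j)$. Hence $\mu(t)=O(\sqrt t)$. Together with (14), this gives $\mu\asymp\sqrt t$.

*Step 4: the remaining cases.* Suppose that $\liminf\mu(t)/t>0$. The set of levels attained by $Z$ is an interval if $Z=Z_\omega$, and it is semialgebraic if $Z=Z_\beta$. So it contains either all large $t$ or no large $t$. In the first case $\mu(t)\le1+\|F\|_t=O(t)$, whence $\mu\asymp t$. In the second, $\mu(t)=+\infty$ for large $t$. $\square$

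The gaps in Theorem 5.1 make robustness improve by itself.

**Corollary 5.2.** *Let $F\in\mathbf G_s(d)$ be polyhedral and $q\in\mathbb R^n$. For copositive $G\in\mathcal X$, consider the property that $\mathcal S(q,F+G)$ is nonempty and compact.*

(a) *If it holds for all bounded $G$, it holds for all $G=o(\sqrt t)$. This is the case under the hypotheses of Theorem 4.2.*

(b) *If it holds for all $G=O(\sqrt t)$, it holds for all $G=o(t)$.*

(c) *If it holds for all $G=O(t)$, it holds for all $G$.*

*If $F$ is single-valued, the same implications hold for the property $\mathcal S(q,F+G)\ne\emptyset$.*

**Proof.** By Theorem 4.1, the hypothesis of (a), (b) or (c) excludes respectively the first one, two or three alternatives of Theorem 5.1. The conclusions follow from Lemma 3.1. $\square$

For a matrix $M$ and $c(t)=t$, the $\mathbf T$-property reads

$$x\ge0,\ v\in\mathcal S(0,M),\ \langle Mv,x\rangle=0\ \Longrightarrow\ \langle Mx,v\rangle\ge0.$$

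**Corollary 5.3.** *Let $M\in\mathbf G(d)$ be a matrix and $q\in\mathbb R^n$. Let $\mathcal G$ be either the family of bounded copositive $G\in\mathcal X$, or that of copositive $G\in\mathcal X$ with $G=o(\sqrt t)$.*

(a) *The set $\mathcal S(q,M+G)$ is nonempty for all $G\in\mathcal G$ if and only if, for every $x\in\Omega_q$,*

$$0\ne v\in\mathcal S(0,M),\ \langle Mv,x\rangle=0\ \Longrightarrow\ \langle Mx+q,v\rangle>0. \tag{15}$$

(b) *It is nonempty and compact for all $G\in\mathcal G$ if and only if $M\in\mathbf T$ and $q\in[\mathcal S(0,M)]^\#$.*

**Proof.** By Proposition 2.2, Theorem 4.1 and Corollary 5.2, each property is equivalent to the corresponding margin being unbounded at infinity. By Step 2 above, this is equivalent to (12). For a matrix, (12) says that (15) holds whenever $(x,Mx)\in Z$; to see this, take $\alpha=\operatorname{supp}x\cup\operatorname{supp}v$. This proves (a) and sufficiency in (b).

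For necessity in (b), the choice $x=0$ gives $q\in[\mathcal S(0,M)]^\#$. If a pair $x,v$ violates the $\mathbf T$-property, scale $x$ so that $\langle Mx+q,v\rangle<0$. For large $s$, the point $x'=x+sv$ satisfies $(x',Mx')\in Z_\beta$ by (10), and it violates (15). $\square$

## 6. Some sharpness results

In all the examples $K$ is the orthant, $d=(1,\dots,1)^\top$, $c(t)=t$, and $e^i$ is the $i$-th unit vector. The first one shows that $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$ in Corollary 5.2(a). In particular, [5, Theorem 4.7] does not extend to $\mathbf T$-mappings.

**Example 6.1.** Let

$$M=\begin{pmatrix}0&0&0\\0&1&-3\\0&0&1\end{pmatrix},\qquad q=(1,0,-49)^\top.$$

Solving from the last coordinate upwards shows that $M$ is semimonotone and $\mathcal S(0,M)=\mathbb R_+e^1$. The first row vanishes, so $M\in\mathbf T$. Also $q\in[\mathcal S(0,M)]^\#$.

For $x\ne0$ put $s=\sqrt{\sigma(x)}$ and $\nu=(2x_2-x_3)/s\in[-s,2s]$. Define

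$$G(x)=s(0,2,-1)^\top-\nu(1,1,1)^\top,\qquad G(0)=0.$$

Then $G$ is continuous, $G=O(\sqrt t)$ and $\langle G(x),x\rangle=0$. The origin is not a solution. For $x\neq0$,

$$w=Mx+G(x)+q=(1-\nu,\ \ x_2-3x_3+2s-\nu,\ \ x_3-49-s-\nu)^\top.$$

If $w\ge0$, then $\nu\le1$ and $s^2\ge x_3\ge49$. But then

$$2w_2+5w_3=\nu(s-7)-s-245<0.$$

Hence $\mathcal S(q,M+G)=\emptyset$.

The next example shows that the gauge in Theorem 4.2(a) cannot be chosen independently of $F$, even among continuous homogeneous $\mathbf T$-mappings.

**Example 6.2.** Let $g$ be any gauge tending to infinity, and keep $M$ and $q$ as above. Choose an increasing homeomorphism $h:[4,+\infty[\ \to[2,+\infty[$ with $h(t)\le\sqrt t$ and $h=O(g)$. Define $\psi:\ ]0,1/2]\to\ ]0,1]$ by $\psi(1/h(t))=h(t)^2/t$. Put

$$F(x)=\psi\Big(\frac{x_2+x_3}{2\sigma(x)}\Big)Mx,$$

with $F(x)=0$ when $x_2=x_3=0$.

This map is continuous and homogeneous of degree one. As before, it is semimonotone, it belongs to $\mathbf T$, and $q\in\mathcal S_\infty^\#$. Along the curve

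$$\xi(t)=\frac{t}{h(t)}\big(h(t)-2,\,1,\,1\big)^\top,\qquad t\ge4,$$

we have

$$F(\xi(t))=h(t)(0,-2,1)^\top,\qquad\langle F(\xi(t))+q,\xi(t)\rangle=-\frac{51\,t}{h(t)}<0.$$

Moreover $[0,4]\times\{\xi(4)/4\}\subseteq N_q$, so the curve lies in $\Omega_q$. Lemma 3.2 with $w=0$ gives a continuous copositive $G=O(g)$ such that $\mathcal S(q,F+G)=\emptyset$.

Finally, we give two instances outside the classes of [5].

**Example 6.3.** (i) With $M$ as in Example 6.1, let $F(x)=Mx-(x_3^2/\sigma(x))e^1$ and $F(0)=0$. This map is homogeneous and semimonotone, with $\mathcal S_\infty=\mathbb R_+e^1$. The choice $v=e^1$, $x=(0,1,1)^\top$ shows that $F\notin\mathbf T\cup\tilde{\mathbf T}$.

For $\rho=\rho(x,F(x))$ we have $x_3\le\rho$ and $x_2\le4\rho$. Thus $\langle F(x),x\rangle\ge-3x_2x_3\ge-12\rho^2$. So $F\in\mathbf W$, and Theorem 4.2 applies whenever $q_1>0$.

(ii) The two margins can be as far apart as possible. Let

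$$M=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\qquad q=(2,-1)^\top.$$

This matrix is semimonotone. It is not in $\mathbf T$, as $v=e^1$, $x=e^2$ shows. Hence $\beta_q\asymp1$, by Corollary 5.3(b) and Theorems 4.1 and 5.1. On the other hand,

$$\langle Mx+q,x\rangle=x_1(2-x_2)+x_2(x_2-1)$$

is nonnegative when $x_2=1$. If it is negative and $x_2<1$, then $x_1<1/4$. So $\Omega_q$ is bounded, and $\omega_q(t)=+\infty$ for large $t$. By Lemma 3.1(b), $\mathcal S(q,M+G)\neq\emptyset$ for every copositive $G\in\mathcal X$, whatever its growth.

## Conclusion

For stably García multifunctions on a pointed closed convex cone, the margin $\beta_q$ determines exactly which growth rates of copositive perturbations preserve nonemptiness and compactness of the solution set. The margin $\omega_q$ does the same for solvability alone when the mapping is single-valued and definable; for the other mappings of the class we have proved only that (8) is sufficient. The main theorems of [5] are contained in Theorems 4.2 and 4.4. For García matrices on the orthant, the hypotheses of [5, Theorem 4.5(a)] are necessary and sufficient for its conclusion to hold under all copositive perturbations of order $o(|x|^{1/2})$, and this order cannot be improved in general.

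## References

[1] H. Brézis, L. Nirenberg: Characterizations of the ranges of some nonlinear operators and applications to boundary value problems, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 5 (1978) 225–326.

[2] F. E. Browder: On continuity of fixed points under deformations of continuous mappings, Summa Brasil. Math. 4 (1960) 183–191.

[3] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge (1998).

[4] B. C. Eaves: On the basic theorem of complementarity, Math. Program. 1 (1971) 68–75.

[5] F. Flores-Bazán: Asymptotically bounded multifunctions and the MCP beyond copositivity, J. Convex Analysis 17 (2010) 253–276.

[6] F. Flores-Bazán, R. López: Asymptotic analysis, existence and sensitivity results for a class of multivalued complementarity problems, ESAIM Control Optim. Calc. Var. 12 (2006) 271–293.

[7] C. B. García: Some classes of matrices in linear complementarity theory, Math. Program. 5 (1973) 299–310.

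[8] M. S. Gowda: Polynomial complementarity problems, arXiv:1609.05267 (2016).

[9] M. S. Gowda, J.-S. Pang: Some existence results for multivalued complementarity problems, Math. Oper. Res. 17 (1992) 657–669.

[10] M. S. Gowda, D. Sossa: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, Math. Program. 177 (2019) 149–171.

[11] V. T. Hieu: Solution maps of polynomial variational inequalities, arXiv:1807.00321 (2018).

[12] A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[13] G. Isac, V. Bulavski, V. Kalashnikov: Exceptional families, topological degree and complementarity problems, J. Global Optim. 10 (1997) 207–225.

[14] V. L. Klee: Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955) 30–45.

[15] J. López, R. López, H. Ramírez: Linear complementarity problems over symmetric cones: characterization of $Q_b$-transformations and existence results, J. Optim. Theory Appl. 159 (2013) 741–768.

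[16] R. López: Some new existence, sensitivity and stability results for the nonlinear complementarity problem, ESAIM Control Optim. Calc. Var. 14 (2008) 744–758.

[17] X.-X. Ma, M.-M. Zheng, Z.-H. Huang: A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities, SIAM J. Optim. 30 (2020) 132–148.

[18] A. Mas-Colell: A note on a theorem of F. Browder, Math. Program. 6 (1974) 229–233.

[19] S. Z. Németh: Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems, arXiv:2608.21005 (2026).

[20] A. J. Wilkie: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051–1094.
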